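# A Short Proof of Exponential Convergence for Distributed Nash Equilibrium Seeking under Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short convergence proof for the sampled and quantized Nash equilibrium (NE) seeking dynamic of Chen, Ma, Liang and Li. The game mapping is strongly monotone and Lipschitz, the graph is undirected and connected, the consensus gain exceeds an explicit threshold, and bounds on the initial states and the NE are known. Each sampling period is treated as a perturbed Euler step, so that one identity yields both exponential decay and non-saturation of the quantizer. The original sampling condition is covered for periods of length at least one. An example shows that it is insufficient in general, and we prove convergence for all periods that satisfy a corrected condition. With suitable gains, three quantization levels give exponential convergence under any positive bandwidth, at a rate proportional to the bandwidth.

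*Key words:* Distributed Nash equilibrium seeking, quantization, sampled-data systems, exponential convergence.

## 1 Introduction

In a game played over a network, each cost may depend on all actions, although a player hears only from its neighbors. A Nash equilibrium (NE) can still be found by combining gradient play with consensus on estimates of the action profile (Ye & Hu, 2017; Gadjov & Pavel, 2019). On a digital channel, these estimates must be sampled and rounded.

Nekouei, Nair and Alpcan (2016) studied quantized NE seeking with all-to-all communication. Chen, Ma, Liang and Li (2021), cited below as Chen et al., proposed a continuous-time dynamic in which only neighbors exchange quantized samples. Their three theorems assert exponential convergence, convergence under any positive bandwidth, and an affine bound on the bandwidth in terms of the rate. Their proof estimates a Lyapunov function and the decoding error, each in terms of the other, and closes this circle by a first-exit argument. Later results with compressed messages (X. Chen, Wu, Yi, Huang, & Shi, 2022; Ren, Jiang, Wang, Liu, & Ding, 2026) concern discrete-time iterations. We know of no other proof for the dynamic of Chen et al.

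Our proof draws on three known ideas. The first is the comparison of a sampled-data system with a discrete approximation (Nešić, Teel, & Kokotović, 1999). The second is the restricted strong monotonicity of consensus plus gradient play (Gadjov & Pavel, 2019), which makes a small Euler step contract toward the NE (Tatarenko, Shi, & Nedić, 2021). The third is the induction that keeps a geometrically shrinking quantizer unsaturated, used for consensus by Li, Fu, Xie and Zhang (2011) and for contractive iterations by Magnússon, Shokri-Ghadikolaei and Li (2020). For strongly monotone Lipschitz games on undirected connected graphs, with known bounds on the initial states and the NE, we obtain the following.

1) Exponential convergence follows from one identity on a single sampling period. No Lyapunov differential inequality, error system, matrix exponential or first-exit argument is needed.

2) The result covers the scaling function, quantization levels and convergence rate of Chen et al. It also covers their sampling condition when the period is at least one.

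3) Their Theorem 1 is false as printed, because its sampling condition is too weak for short periods. We give a counterexample and a corrected condition. Their constant $\theta$ must also be read as a Lipschitz constant of the whole game mapping, which is how their proof uses it.

4) Their two bandwidth theorems follow by rescaling time. Three quantization levels suffice, and the affine bound improves to a linear one.

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the results, Section 5 gives an example, and Section 6 concludes. Statement and equation numbers of Chen et al. refer to their arXiv text.

*Notation:* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\mathrm{col}\{v_i\}$ for the stack of vectors $v_i$, $1_N$ for the vector of ones, $I_n$ for the identity matrix, and $\otimes$ for the Kronecker product.

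## 2 Problem statement

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{n_i}$ and pays $J_i(x_i,x_{-i})$, where $x_{-i}$ collects the other actions. Put $n=\sum_i n_i$.

**Definition 1.** A profile $x^*\in\mathbb R^n$ is a NE if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ for every $i$.

The players communicate over an undirected connected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L_{\mathcal G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $x_i$.

**Definition 2.** The game mapping is $F(x)=\mathrm{col}\{\nabla_iJ_i(x)\}$, where $\nabla_i$ is the gradient in $x_i$.

**Assumption 2.** There are $0<\mu\le\theta$ such that, for all $x,y\in\mathbb R^n$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\theta\|x-y\|.$$

The map $x\mapsto x-(\mu/\theta^2)F(x)$ is then a contraction, so $F$ has exactly one zero $x^*$. By Assumption 1, it is the unique NE.

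Player $i$ keeps an estimate $\boldsymbol x^i=\mathrm{col}\{x^i_j\}_j\in\mathbb R^n$ of the whole profile, in which $x_i^i$ is its actual action.

**Assumption 3.** There are known bounds $\|\boldsymbol x^i(0)\|_\infty\le M$ for all $i$ and $\|x^*\|_\infty\le M'$, with $M_0=M+M'>0$.

**Remark 1.** Chen et al. assume that $\nabla_iJ_i$ is Lipschitz in $x_i$ and in $x_{-i}$, with constants $\theta_i$ and $\theta_{-i}$. This describes the same class of games. They set $\theta=(\theta_i^2+\theta_{-i}^2)^{1/2}$, but their inequality (19) uses $\theta$ as a Lipschitz constant of all of $F$. We adopt the latter meaning. The Appendix shows that their estimates can fail without it.

## 3 Algorithm design

We recall the algorithm of Chen et al. It uses a sampling period $T>0$, an integer $L\ge1$, and a scaling function $s(k)=s(0)e^{-\gamma kT}$.

**Quantized communication process.** The quantizer $Q$ rounds each coordinate to a nearest integer in $\{-L,\dots,L\}$. Thus
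$$\|v\|_\infty\le L+\tfrac12\quad\Longrightarrow\quad\|v-Q(v)\|_\infty\le\tfrac12. \tag{1}$$

(i) Encoder: starting from $\widehat{\boldsymbol x}^j(-T)=0$, player $j$ sends at time $kT$, $k=0,1,\dots$, the message
$$\mathbf q^j(k)=Q\left(\frac{\boldsymbol x^j(kT)-\widehat{\boldsymbol x}^j((k-1)T)}{s(k)}\right).$$

(ii) Decoder: player $j$ and its neighbors hold the value
$$\widehat{\boldsymbol x}^j(t)=\widehat{\boldsymbol x}^j((k-1)T)+s(k)\mathbf q^j(k),\qquad kT\le t<(k+1)T.$$

The estimates evolve by
$$\dot{\boldsymbol x}^i=\alpha\sum_{j=1}^Na_{ij}(\widehat{\boldsymbol x}^j-\widehat{\boldsymbol x}^i)-R_i\nabla_iJ_i(\boldsymbol x^i), \tag{2}$$
where $R_i\in\mathbb R^{n\times n_i}$ has $\varepsilon I_{n_i}$ as its $i$th block and zeros elsewhere. On each period the right side is globally Lipschitz, so there is a unique solution for all $t\ge0$.

**Gains.** Throughout, $\alpha,\varepsilon>0$ satisfy
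$$\alpha\lambda_2>\varepsilon\left(\theta^2/\mu+\theta\right). \tag{3}$$
Let $m$ be the largest number such that, for all real $u,v$,
$$\varepsilon\mu u^2-2\varepsilon\theta uv+(\alpha\lambda_2-\varepsilon\theta)v^2\ge m(Nu^2+v^2). \tag{4}$$
By (3) the left side is positive definite, so $m>0$. In the notation of Chen et al., $m=\varepsilon\nu/2$. Write
$$\ell=\alpha\lambda_N,\qquad b=\varepsilon\theta,\qquad\kappa=\ell+b,\qquad d=\sqrt{Nn}/2.$$
Taking $u=v=1$ in (4) and using $\mu\le\theta$ gives
$$b+m\le\ell/2. \tag{5}$$

**Quantized parameters design.** Fix a rate $\gamma\in(0,m)$ and a constant $C>\ell d/(m-\gamma)$, and put
$$D=Te^{bT}(\kappa C+\ell d).$$

(P1) Choose $T$ so that $\ell(d+D)\le(m-\gamma)C$.

(P2) Choose $s(0)$ so that $Cs(0)\ge2dM_0$.

(P3) Choose $L$ so that $L+\frac12\ge\max\{M/s(0),\ e^{\gamma T}(\frac12+D)\}$.

These choices are possible because $D\to0$ as $T\to0$. In units of $s(k)$, the numbers $d$, $C$ and $D$ will bound the rounding error, the distance to the NE, and the motion during one period.

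**The parameters of Chen et al.** They take $\beta,a_1,a_2\in(0,1)$ with $a_1+a_2<1$. With $\sigma=m\sqrt{1-\beta}$, their choices read
$$\gamma=\frac{m\beta}2,\qquad s(0)=\frac{2\sigma M_0}{\ell}e^{-(\gamma+\ell)T},\qquad L\ge\max\left\{\frac{M_0}{s(0)},\ \frac{d\,e^{(\gamma+\ell)T}}{a_2}-\frac12\right\}. \tag{6}$$
Their appendix multiplies $s(0)$ by $a_2$, and we allow either value. We pair (6) with the sampling condition
$$\kappa(e^{\ell T}-1)\le a_1\sigma. \tag{7}$$

**Remark 2.** Their constant $\rho$, with $\theta_{\mathbf F}=\theta$, equals $\varepsilon\kappa/(\sigma\gamma)$. Their printed sampling condition is therefore
$$\kappa(e^{\ell T}-1)\,\frac{e^{\gamma T}-1}{\gamma}\le a_1\sigma. \tag{8}$$
The extra factor is at least $T$, so (8) implies (7) when $T\ge1$. For short periods (8) does not ensure convergence, as Section 5 shows. The factor comes from their (29) and (30), where the integral of a product is bounded by a product of integrals. Bounding the tracking error there by its supremum replaces the factor by $e^{\gamma T}$. The condition obtained from this repair implies (7) for every $T$.

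## 4 Main results

Subsection 4.1 proves convergence, and Subsection 4.2 deduces the bandwidth results. Assumptions 1–3 and (3) are in force.

### 4.1 Convergence analysis

Let $\boldsymbol x=\mathrm{col}\{\boldsymbol x^i\}$, $\widehat{\boldsymbol x}=\mathrm{col}\{\widehat{\boldsymbol x}^i\}$ and $z=\boldsymbol x-1_N\otimes x^*$. Define
$$A=\alpha L_{\mathcal G}\otimes I_n,\qquad g(z)=\mathrm{col}\{R_i\nabla_iJ_i(x^*+z^i)\},\qquad H(z)=Az+g(z).$$
Then (2) reads $\dot z=-A\widehat{\boldsymbol x}-g(z)$. The $i$th block of $g$ is a $b$-Lipschitz function of $z^i$, so $g$ is $b$-Lipschitz. Since $g(0)=0$ and $\|A\|=\ell$, we have $\|H(z)\|\le\kappa\|z\|$.

The first lemma is the known estimate for an exact Euler step.

**Lemma 1.** *For all $z\in\mathbb R^{Nn}$ and $t\ge0$,*
$$\|z-tH(z)\|\le\left(1-mt+\tfrac12\kappa^2t^2\right)\|z\|.$$

**Proof.** Write $z^i=y+w^i$, where $y$ is the mean of the $z^i$. Then $\|z\|^2=N\|y\|^2+\|w\|^2$ and $\langle z,Az\rangle\ge\alpha\lambda_2\|w\|^2$. Also,
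$$\mathrm{col}\{z_i^i\}=y+c,\qquad\mathrm{col}\{\nabla_iJ_i(x^*+z^i)\}=F(x^*+y)+p,$$
with $\|c\|\le\|w\|$ and $\|p\|\le\theta\|w\|$. As $F(x^*)=0$, Assumption 2 gives
$$\langle z,g(z)\rangle=\varepsilon\langle y+c,F(x^*+y)+p\rangle\ge\varepsilon\left(\mu\|y\|^2-2\theta\|y\|\|w\|-\theta\|w\|^2\right).$$
By (4), $\langle z,H(z)\rangle\ge m\|z\|^2$. Hence $\|z-tH(z)\|^2\le(1-2mt+\kappa^2t^2)\|z\|^2$, and the claim follows from $\sqrt u\le(1+u)/2$. ∎

The next lemma compares one period of (2) with this step.

**Lemma 2.** *Let (P1) hold. If $\|z(kT)\|\le Cs(k)$ and $\|\boldsymbol x(kT)-\widehat{\boldsymbol x}(kT)\|\le d\,s(k)$, then for $0\le t\le T$,*
$$\|z(kT+t)-z(kT)\|\le Ds(k),\qquad\|z(kT+t)\|\le e^{-\gamma t}Cs(k).$$

**Proof.** Measure time from $kT$, and write $s=s(k)$, $z_0=z(0)$ and $e_0=\boldsymbol x(0)-\widehat{\boldsymbol x}(0)$. During the period, $A\widehat{\boldsymbol x}$ has the constant value $A(z_0-e_0)$. Therefore
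$$\dot z(t)=-H(z_0)+Ae_0+\big[g(z_0)-g(z(t))\big]. \tag{9}$$
Taking norms in (9) gives $\|\dot z(t)\|\le(\kappa C+\ell d)s+b\int_0^t\|\dot z\|$. By Gronwall's inequality, $\|\dot z\|\le Ds/T$. Thus $\|z(t)-z_0\|\le Dst/T$, which proves the first claim.

Now integrate (9). The integral of the bracket has norm at most $bDst/2$, so Lemma 1 yields
$$\|z(t)\|/s\le\left(1-mt+\tfrac12\kappa^2t^2\right)C+t\ell d+\tfrac12tbD.$$
Here $\kappa Ct\le D$ by the definition of $D$, and $(\kappa+b)/2\le\ell$ by (5). With (P1), this gives
$$\|z(t)\|/s\le(1-mt)C+t\ell(d+D)\le(1-\gamma t)C\le e^{-\gamma t}C.\qquad∎$$

The third lemma is a comparison of constants, proved in the Appendix.

**Lemma 3.** *Parameters satisfying (6) and (7) satisfy (P1)–(P3) with $C=\ell d\,e^{(\gamma+\ell)T}/(a_2\sigma)$.*

**Theorem 1.** *Let $\mathcal G$ be undirected and connected, and let Assumptions 1–3 and the gain condition (3) hold. Under (P1)–(P3), the quantizers never saturate and the solution of (2) satisfies*
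$$\|\boldsymbol x(t)-1_N\otimes x^*\|\le Cs(0)e^{-\gamma t},\qquad t\ge0. \tag{10}$$
*In particular, the parameters (6) give exponential convergence at rate $\gamma=\varepsilon\nu\beta/4$ whenever $T$ satisfies (7), and hence whenever $T\ge1$ satisfies (8).*

**Proof.** We show by induction that
$$\|z(kT)\|\le Cs(k),\qquad\|\boldsymbol x(kT)-\widehat{\boldsymbol x}((k-1)T)\|_\infty\le\left(L+\tfrac12\right)s(k). \tag{11}$$
The second inequality expresses non-saturation. For $k=0$, both follow from Assumption 3, (P2) and (P3).

Suppose (11) holds at $k$. By (1), each of the $Nn$ coordinates of $\boldsymbol x(kT)-\widehat{\boldsymbol x}(kT)$ is at most $s(k)/2$ in absolute value, so Lemma 2 applies. Its second estimate gives (10) on $[kT,(k+1)T]$, including $\|z((k+1)T)\|\le Cs(k+1)$. Its first estimate and (P3) give
$$\|\boldsymbol x((k+1)T)-\widehat{\boldsymbol x}(kT)\|_\infty\le\left(D+\tfrac12\right)s(k)\le\left(L+\tfrac12\right)s(k+1).$$
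This completes the induction. The last assertion follows from Lemma 3 and Remark 2. ∎

**Remark 3.** Chen et al. drive the decoding error by the current tracking error, and conversely, which makes their two estimates circular. In (9) the coupling term is frozen at the sampling instant. The motion is therefore bounded from the data at that instant, before any decay is known. For the value of $s(0)$ in their appendix, (10) has their prefactor $Cs(0)=\sqrt{Nn}\,M_0$. For the value displayed in (6), the prefactor is $\sqrt{Nn}\,M_0/a_2$.

### 4.2 Quantitative analysis on bandwidth

**Definition 3.** The bandwidth is the number of bits sent per unit time in each direction of an edge, $\mathcal B=n\lceil\log_2(2L+1)\rceil/T$.

**Theorem 2.** *Let $\mathcal G$ be undirected and connected, and let Assumptions 1–3 hold. For every $\mathcal B>0$, there are gains and parameters, with $L=1$, for which (2) uses bandwidth $\mathcal B$ and converges exponentially to the NE.*

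**Proof.** Fix gains satisfying (3), and take $\gamma=m/2$, $C=4\ell d/m$, $s(0)=M_0$ and $L=1$. Choose $T$ so small that $D\le\frac12$ and $e^{\gamma T}\le\frac32$. Since $d\ge\frac12$ and $\ell\ge m$, conditions (P1)–(P3) hold.

For $h>0$, replace $(\alpha,\varepsilon,\gamma,T)$ by $(h\alpha,h\varepsilon,h\gamma,T/h)$. This multiplies $m,\ell,b,\kappa$ by $h$ and leaves $C$, $D$ and $\gamma T$ unchanged, so (3) and (P1)–(P3) still hold. Theorem 1 gives convergence at rate $h\gamma$ with bandwidth $2nh/T$, which takes every positive value. ∎

**Theorem 3.** *Under the hypotheses of Theorem 2, there is $c_1>0$, depending only on $\mu$, $\theta$, $n$ and $\mathcal G$, such that every rate $\gamma>0$ is attained, for suitable gains and parameters, with bandwidth $\mathcal B=c_1\gamma$. In particular, the minimum required bandwidth is at most $c_1\gamma+c_2$ for every $c_2\ge0$.*

**Proof.** In the family just constructed, the rate takes every positive value, and the ratio of bandwidth to rate does not depend on $h$ or $M_0$. ∎

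## 5 An example

Take two players with scalar actions, $J_i=x_i^2/2$ and $a_{12}=1$. Then $x^*=0$, $\mu=\theta=d=1$ and $\lambda_2=2$. Let $\boldsymbol x^1(0)=(1;0)$ and $\boldsymbol x^2(0)=(0;0)$, with $M=M_0=1$.

For $\varepsilon=8$ and $\alpha=13$, we have $m=2$, $\ell=26$ and $\kappa=34$. The values $\gamma=1$, $C=52$, $T=1/4000$ and $s(0)=L=1$ give $D<\frac12$ and satisfy (P1)–(P3). Hence $\|\boldsymbol x(t)\|\le52e^{-t}$.

The same game shows that (8) cannot replace (7). Take
$$\varepsilon=32/T,\qquad\alpha=52/T,\qquad\beta=\tfrac34,\qquad a_1=\tfrac14,\qquad a_2=\tfrac12.$$
Then (3) holds and $(m,\gamma,\sigma,\ell,\kappa)=(8,3,4,104,136)/T$. Condition (8) becomes
$$\tfrac{34}3\,T\,(e^{104}-1)(e^3-1)\le\tfrac14,$$
which holds for all small $T$. The two allowed values of $s(0)$ are $e^{-107}/13$ and $e^{-107}/26$. For either one, $L=\lceil1/s(0)\rceil$ satisfies (6).

Initially $\widehat x^1_1>\frac34$ and $\widehat x_1^2=0$. All later messages together change a decoded coordinate by at most
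$$\sum_{k\ge1}Ls(k)\le\frac2{e^3-1}<\frac18.$$
Thus $\widehat x_1^1-\widehat x_1^2>\frac12$ at all times, and (2) gives
$$\dot x_1^2>\alpha/2,\qquad\dot x_1^1<-\alpha/2-\varepsilon x_1^1.$$
The estimate $x_1^2$ diverges, and the action of player 1 satisfies $\limsup_{t\to\infty}x_1^1(t)\le-13/16$. So the printed parameter rules do not ensure convergence to the NE.

## 6 Conclusions

Under Assumptions 1–3 and the stated gain and parameter conditions, a sampling period of the dynamic of Chen et al. is a contractive Euler step with a small error. Taking norms in (9) keeps the quantizer unsaturated, and integrating (9) gives exponential decay. This proves their convergence theorem with a corrected sampling condition and with $\theta$ a Lipschitz constant of $F$. Their bandwidth theorems then follow by rescaling time.

## 7 Appendix

**Proof of Lemma 3.** For either value of $s(0)$ we have $Cs(0)\ge2dM_0$, which is (P2). Put $E=d\,e^{\ell T}/a_2$, so that $C=\ell Ee^{\gamma T}/\sigma$. By (5) and the inequality $u\le2\sinh(u/2)$ for $u\ge0$,
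$$\ell Te^{(b+\gamma)T}\le\ell Te^{\ell T/2}\le e^{\ell T}-1.$$
Together with (7), this gives
$$d+D\le d+(e^{\ell T}-1)\left(\kappa E/\sigma+d\right)\le(a_1+a_2)E\le E.$$
Since $\sqrt{1-\beta}\le1-\beta/2$, we have $\ell E\le\sigma C\le(m-\gamma)C$, which proves (P1). Finally, (6) gives $L\ge M/s(0)$ and $L+\frac12\ge e^{\gamma T}E\ge e^{\gamma T}(\frac12+D)$, which proves (P3). ∎

**The meaning of $\theta$.** This part supports Remark 1 and is not used in the proofs above. Let $N=2K\ge4$, let all actions be scalar, and take $F(x)=Bx$ with
$$B=I_N+\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes\left(K^{-1/2}1_K1_K^{\top}-I_K\right).$$
This is the game $J_i=x_i^2/2+x_i\sum_{j\ne i}B_{ij}x_j$, for which one may take $\mu=\theta_i=1$ and $\theta_{-i}=\sqrt2$. Let $\Pi$ be the permutation matrix exchanging $i$ and $i+K$ for each $i\le K$, and take
$$L_{\mathcal G}=I_N-\tfrac1N1_N1_N^{\top}+\tfrac12(I_N-\Pi).$$
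Its distinct eigenvalues are $0,1,2$. The gains $\varepsilon=1$ and $\alpha=5$ would satisfy (3) if $\theta$ were replaced by $(\theta_i^2+\theta_{-i}^2)^{1/2}=\sqrt3$.

Consider the ideal flow, that is, (2) with $\widehat{\boldsymbol x}=\boldsymbol x$. For $\operatorname{Re}\lambda>0$,
$$W=(\lambda I_N+5L_{\mathcal G})^{-1}=u1_N1_N^{\top}+v_+I_N+v_-\Pi,$$
where
$$u=\frac5{N\lambda(\lambda+5)},\qquad v_\pm=\frac12\left(\frac1{\lambda+5}\pm\frac1{\lambda+10}\right).$$
The functions $x_j^i(t)=e^{\lambda t}W_{ij}f_j$ solve the ideal flow if $f_i+\sum_jB_{ij}W_{ij}f_j=0$ for all $i$. For $f=(1_K;\mathrm i1_K)$, with $\mathrm i^2=-1$, these equations reduce to
$$1+u\big(1+\mathrm i(\sqrt K-1)\big)+v_++\mathrm iv_-(K^{-1/2}-1)=0.$$
Put $\lambda=\zeta/(2\sqrt K)$. As $K\to\infty$, the left side tends to $\mathrm i/\zeta+(23-\mathrm i)/20$, locally uniformly on $\operatorname{Re}\zeta>0$. The limit vanishes at $\zeta=20/(1+23\mathrm i)$, which lies in this half-plane. By Hurwitz's theorem there is a root with $\operatorname{Re}\lambda>0$ for large $K$. Taking real or imaginary parts gives an unbounded solution of the ideal flow.

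The estimates (11) and (12) of Chen et al. bound $\|\boldsymbol x-\widehat{\boldsymbol x}\|$ by a fixed multiple of $\sqrt{1-\beta}$, and bound $\|z\|$ independently of $\beta$. Letting $\beta\to1$, with $T$ sufficiently small, would make every solution of the ideal flow bounded. Hence those estimates fail for $\theta=\sqrt3$.

## References

Chen, X., Wu, Y., Yi, X., Huang, M., & Shi, L. (2022). Linear convergent distributed Nash equilibrium seeking with compression. arXiv:2211.07849.

Chen, Z., Ma, J., Liang, S., & Li, L. (2021). Distributed Nash equilibrium seeking under quantization communication. arXiv:2106.16002.

Gadjov, D., & Pavel, L. (2019). A passivity-based approach to Nash equilibrium seeking over networks. *IEEE Trans. Autom. Control*, 64(3), 1077–1092.

Li, T., Fu, M., Xie, L., & Zhang, J.-F. (2011). Distributed consensus with limited communication data rate. *IEEE Trans. Autom. Control*, 56(2), 279–292.

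Magnússon, S., Shokri-Ghadikolaei, H., & Li, N. (2020). On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.*, 68. arXiv:1902.11163.

Nekouei, E., Nair, G. N., & Alpcan, T. (2016). Performance analysis of gradient-based Nash seeking algorithms under quantization. *IEEE Trans. Autom. Control*, 61(12), 3771–3783.

Nešić, D., Teel, A. R., & Kokotović, P. V. (1999). Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations. *Syst. Control Lett.*, 38, 259–270.

Ren, Z., Jiang, C., Wang, L., Liu, Y., & Ding, K. (2026). Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022.

Tatarenko, T., Shi, W., & Nedić, A. (2021). Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking. *IEEE Trans. Autom. Control*, 66(11). arXiv:1809.07383.

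Ye, M., & Hu, G. (2017). Distributed Nash equilibrium seeking by a consensus based approach. *IEEE Trans. Autom. Control*, 62(9), 4811–4818.
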